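\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{flushleft}
{\Large\bfseries A Short Proof of the $n/m$ Lower Bound for Nonadaptive
Semi-Quantitative Group Testing}\\[6pt]
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{SUMMARY}

Pooling samples lowers the cost of screening a population, but the savings are
limited when all tests must be chosen in advance. If each of $n$ individuals is
infected independently with a fixed probability, and each test counts infected
samples up to a saturation level $m$, then fewer than $n/m$ tests leave an error
probability bounded away from zero. The known proof of this theorem deletes
small tests, applies a correlation inequality, and averages logarithms of
binomial tail probabilities. We give a proof that needs none of these steps. The
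pigeonhole principle yields an individual whose $k$th smallest test has more
than $mk$ members, for every $k$. A union bound over a geometric series then
shows that, with constant probability, other people saturate all of these tests.

\section*{INTRODUCTION}

Group testing (GT), introduced by Dorfman~\cite{Dor43}, finds the infected
members of a population by testing mixtures of their samples. A classical test
only reveals whether the mixture contains an infected sample. Semi-quantitative
group testing (SQGT)~\cite{EM14} models assays, such as qPCR, that also say
something about how many there are. In the saturation model~\cite{DR84}, a test
returns the exact count as long as that count is below a level $m$.

Nambiar, Pan, Rana, Cheraghchi, Ribeiro, Maslov and
Milenkovic~\cite[Theorem~1]{NPR23} show that, at any constant infection rate,
nonadaptive schemes in this model need $n/m$ tests to make the error probability
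arbitrarily small. The theorem also appears in earlier work of Gabrys et
al.~\cite{GPR20}. Both papers adapt Aldridge's proof for $m=1$~\cite{Ald19},
which is the simplest earlier argument we know. Its central notion is that of a
\emph{disguised} individual, all of whose tests are saturated by other people.

To find someone who is disguised with constant probability, that argument takes
three steps. It first reduces to schemes in which every test has more than $m$
members. It then uses the Fortuin--Kasteleyn--Ginibre (FKG)
inequality~\cite{FKG71} to bound the probability of being disguised by a product
over tests. Finally, it averages the logarithm of this product over the
population and bounds the result uniformly in the test sizes. For $m=1$, the
product bound also has an elementary but longer proof~\cite{AJM18}
(see~\cite[Section~5.5.1]{AJS19}). The same three steps recur in the strong
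converse of Bay, Price and Scarlett~\cite{BPS20}.

We keep Aldridge's observation that the status of a disguised individual can
only be guessed, and we replace the three steps. The individual is selected from
the test sizes alone, and the selection forces the sizes of that individual's
tests to grow at least linearly. Boundedly many prescribed infections then
saturate the first few tests, and a union bound handles all the others.

The tools themselves are familiar. Weighting a set by the reciprocal of its size
is standard double counting, and prescribing finitely many coordinates before
taking a union bound is a common device in percolation theory. Saturating an
individual's tests by choosing $m$ members of each is used by Kowalski and
Pajak~\cite{KP21} in their lower bound for worst-case, zero-error recovery. Our
contribution is to combine these tools into a shorter proof of the probabilistic
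theorem.

\section*{RESULTS}

\subsection*{Basics of the Saturation Model}

Fix an integer $m\geq1$ and an infection rate $0<p<1$, and put $q=1-p$. The
statuses $x_1,\dots,x_n\in\{0,1\}$ are independent, and individual $j$ is
infected ($x_j=1$) with probability $p$. A nonadaptive scheme consists of a list
of $T$ groups, which are subsets of $\{1,\dots,n\}$, together with a decoder.
The test on a group $\gamma$ returns $\min\{m,\sum_{j\in\gamma}x_j\}$. The
decoder estimates all $n$ statuses from the $T$ outcomes, and an error occurs if
any estimate is wrong.

\subsection*{The Lower Bound for Nonadaptive SQGT}

We prove the theorem of~\cite{GPR20,NPR23} with an explicit constant.

\begin{thm}\label{thm:lb}
Let $m\geq1$ and $0<p<1$, and set $K=\lceil p^{-1}\ln(2m/p)\rceil$. For every
$n$, every nonadaptive scheme with $T<n/m$ tests has error probability at least
\[
\eps(m,p)=\tfrac12\,p^{mK}\min(p,q)>0 .
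\]
\end{thm}

\begin{proof}
\emph{Step 1: choose an individual.}
Let each group divide one unit of weight equally among its members. The total
weight is at most $T<n/m$, so some individual $i$ receives less than $1/m$. List
the groups containing $i$ as $\gamma_1,\dots,\gamma_d$, from smallest to
largest. For each $k\leq d$,
\begin{equation}\label{eq:weight}
\frac{k}{|\gamma_k|}\;\leq\;\frac1{|\gamma_1|}+\dots+\frac1{|\gamma_d|}
\;<\;\frac1m ,
\end{equation}
so $|\gamma_k|>mk$. We can therefore choose $m$ disjoint subsets of
$\gamma_k\setminus\{i\}$, each of size $k$. Call these sets \emph{blocks}.
Blocks from different groups may overlap.

\smallskip
\emph{Step 2: infect every block.}
Let $D$ be the event that every block has an infected member. Form a set $W$ by
picking one member from each block of size at most $K$, so that $|W|\leq mK$.
Then $D$ occurs whenever both of the following events do:
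\begin{itemize}
\item[$A$:] everyone in $W$ is infected;
\item[$B$:] every block disjoint from $W$ has an infected member.
\end{itemize}
A block disjoint from $W$ has size greater than $K$, and there are at most $m$
blocks of each size. By the union bound,
\begin{equation}\label{eq:union}
\Pr[B\text{ fails}]\;\leq\;m\sum_{k>K}q^k\;=\;\frac mp\,q^{K+1}
\;\leq\;\frac mp\,e^{-pK}\;\leq\;\frac12 .
\end{equation}
The events $A$ and $B$ concern disjoint sets of people, so
$\Pr[D]\geq\Pr[A]\Pr[B]\geq\frac12p^{mK}$.

\smallskip
\emph{Step 3: the decoder must guess.}
The event $D$ does not involve $x_i$. Condition on any values of
$(x_j)_{j\neq i}$ for which $D$ holds. Each group containing $i$ then has $m$
other infected members, one in each of its blocks. Hence all $T$ outcomes are
the same for $x_i=0$ as for $x_i=1$. These two cases still have probabilities
$q$ and $p$, so the estimate of $x_i$ is wrong with conditional probability at
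least $\min(p,q)$. The error probability is thus at least
$\min(p,q)\Pr[D]\geq\eps(m,p)$.
\end{proof}

\section*{Discussion}

We obtained the $n/m$ bound for every saturation level, infection rate and
population size, with no restriction on the sizes or overlaps of the groups. The
proof dispenses with each of the three earlier steps.

First, the scheme is never modified. Deleting a small test and its members can
make other tests small, so the earlier reduction has to be iterated. One must
also check that it preserves $T<n/m$ and does not increase the optimal error
probability. Here, the case $k=1$ of~\eqref{eq:weight} already says that $i$
belongs to no small test.

Second, no correlation inequality is used or reproved. The only two events whose
probabilities we combine, $A$ and $B$, are independent by construction, and the
union bound is indifferent to overlaps between blocks.

Third, no binomial tails appear. The earlier proof averages their logarithms and
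must then show that
\begin{equation}\label{eq:Lstar}
L^\star=\min_{w\geq m+1}\,w\log_2\Pr[\mathrm{Bin}(w-1,p)\geq m]
\end{equation}
is finite. The only estimate needed here is the geometric
series~\eqref{eq:union}.

The theorem of~\cite{NPR23} asserts that a positive constant exists, and its
proof supplies the value $\min(p,q)2^{L^\star}$. Neither that value nor ours is
always the larger. For fixed $p$ and growing $m$, ours is $p^{O(m\log m)}$,
whereas taking $w=m+1$ shows that $2^{L^\star}\leq p^{m(m+1)}$. For $m=1$ and
$p\to0$, the earlier value is $\exp(-\Theta(1/p))$~\cite[Lemma~3.7]{BPS20},
whereas ours is only $\exp(-\Theta(p^{-1}\ln^2(1/p)))$. Supplement
Section~\ref{supp:const} recovers the earlier value from Step~1. Supplement
Sections~\ref{supp:many} and~\ref{supp:dep} show that the proof also bounds the
number of misclassified individuals and tolerates dependent infections. The
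proof of Theorem~\ref{thm:lb} uses nothing from the Supplement.

\section*{Methods}

\subsection*{Modelling conventions}

The statement in~\cite{NPR23} is written for $p>0$. The condition $p<1$ is
implicit there, since no tests are needed when $p=1$.

Repeated groups are listed with multiplicity, and empty groups distribute no
weight. If $i$ belongs to no group, then there are no blocks, $D$ is certain,
and the proof applies as written. Step~3 allows the decoder to be randomized.
Groups drawn at random, independently of the statuses, are covered by
conditioning on the draw.

\section{Supplementary Information}

\subsection{Recovering the earlier constant}\label{supp:const}

For independent statuses, the FKG inequality~\cite{FKG71} gives
$\Pr[\bigcap_kE_k]\geq\prod_k\Pr[E_k]$ whenever each event $E_k$ is preserved by
infecting further individuals. Take $i$ as in Step~1, and let $E_k$ be the event
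that $\gamma_k\setminus\{i\}$ has at least $m$ infected members. Since
$|\gamma_k|\geq m+1$, definition~\eqref{eq:Lstar} gives
$\Pr[E_k]\geq2^{L^\star/|\gamma_k|}$. As $L^\star\leq0$,
inequality~\eqref{eq:weight} yields $\Pr[\bigcap_kE_k]\geq2^{L^\star/m}$.
Step~3, with $\bigcap_kE_k$ in place of $D$, then bounds the error probability
from below by
\[
\min(p,q)\,2^{L^\star/m}\;\geq\;\min(p,q)\,2^{L^\star}.
\]

\subsection{The number of misclassified individuals}\label{supp:many}

The total weight in Step~1 is at most $T$, so at most $mT$ individuals receive
weight $1/m$ or more. The proof applies to each of the others, and shows that
this individual is misclassified with probability at least $\eps(m,p)$. The
expected number of wrong estimates is therefore at least $\eps(m,p)\,(n-mT)$.

\subsection{Extension to dependent infections}\label{supp:dep}

Instead of independence, assume that for some $0<p\leq1/2$, each individual's
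probability of infection, conditioned on all other statuses, lies in $[p,q]$. By
averaging, the same holds when we condition on only some of the other statuses.
The chain rule then gives $\Pr[A]\geq p^{mK}$. It also shows that, given $A$, a
block of size $k$ disjoint from $W$ has no infected member with probability at
most $q^k$. Hence~\eqref{eq:union} gives $\Pr[B\mid A]\geq1/2$, and again
$\Pr[D]\geq\frac12p^{mK}$. In Step~3, each value of $x_i$ has conditional
probability at least $p$. Theorem~\ref{thm:lb} therefore holds in this setting
with the same constant.

\end{document}
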